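# Retronasal smell splits optimal receptor zones without blurring them in a linear model of olfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odorants cross the olfactory epithelium forward during sniffing and backward during eating. We ask how many separate bands a receptor type should then occupy to maximize information. We use the linear Gaussian model of Sen and Zwicker, with distinct decay lengths and equal flow speeds in both directions. We prove that every optimal map consists of finitely many bands that each contain one type, however broadly the receptors are tuned. When each type detects one independent odorant at high signal-to-noise ratio, the bands are nested. For many such types with randomly drawn decay lengths, we derive an explicit stability condition. If it holds, as it does for small retronasal weight, splitting is local and follows the aggregation law of a one-dimensional self-gravitating gas. The fraction of types with a single band then tends to the average of $\sqrt{1-\rho}\,e^{-\rho/2}$, and the number of bands per type to the average of $1+\rho$, where $\rho$ is an explicit crowding parameter. If the condition is strictly violated, a positive fraction of the types occupy macroscopically distant bands.

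---

The nasal mucus removes odorants from the passing air, so different odorants penetrate the nose to different depths [1]. Receptor types are also distributed unevenly, and their positions correlate with the solubility of their ligands [2]. Sen and Zwicker [3] connected these observations through information theory. For inhaled odors and receptors that detect one odorant each, they found numerically that every type should occupy one zone, with the zones sorted by decay length. They hypothesized that retronasal smell and broad tuning, together with genetic constraints, would make the zones much less distinct. This leaves open a different possibility: a receptor type that serves two flow directions might best be expressed in several places.

We here determine when this happens and how often. Several related results are known. Averaged allocations can be replaced by equivalent unmixed ones [4], but this does not exclude mixed optima. At high signal-to-noise ratio, receptor placement resembles a market for an interval [5, 6], and the sorted map for one flow direction is an instance of division under monotone likelihood ratios [7]. Nested assignments occur in martingale transport [8] and its economic generalizations [9]. Our main result goes beyond the shape of the assignment and counts its pieces. We show that the splitting of zones is decided asymptotically by the barycenter criterion for sticky gravitating particles [10], whose probabilities were computed by Vysotsky [11, 12]. To our knowledge, neither this correspondence nor the resulting band statistics have been described before.

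## I. RESULTS

Sections A and B treat arbitrary receptor sensitivities. Sections C–F specialize to one odorant per receptor type and count the bands. Longer proofs are given in the appendices.

### A. Two flow directions share one receptor map

We measure the position $z\in[0,1]$ in units of the cavity length $L$. Odorant $i=1,\dots,N_\mathrm{o}$ has decay length $\lambda_i$ and decay rate $k_i=L/\lambda_i>0$. A *map* consists of measurable densities $n_j(z)\ge0$ of the receptor types $j=1,\dots,N$, with $\sum_jn_j=1$. Maps that agree almost everywhere are identified.

As in Ref. [3], the excitations are $\boldsymbol e=A\boldsymbol c+\boldsymbol\xi$, where the odor $\boldsymbol c$ and the noise $\boldsymbol\xi$ are independent Gaussian vectors with covariances $\Sigma^\mathrm{c}$ and $\Sigma^\xi$. For equal flow speeds, the orthonasal and retronasal amplification matrices are

$$
A^\mathrm{o}_{ji}=S_{ji}\alpha_i\int_0^1 n_je^{-k_iz}\,dz,\qquad
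A^\mathrm{r}_{ji}=S_{ji}\alpha_i\int_0^1 n_je^{-k_i(1-z)}\,dz .
$$

Here $S$ is the sensitivity matrix and $\alpha_i>0$ describes dissolution in mucus. A sample is retronasal with probability $p$, and the brain knows the flow direction. The transmitted information, in nats, is thus

$$
I=(1-p)\,\mathcal I(A^\mathrm{o})+p\,\mathcal I(A^\mathrm{r}),\qquad
\mathcal I(A)=\frac12\ln\frac{\det(\Sigma^\xi+A\Sigma^\mathrm{c}A^T)}{\det\Sigma^\xi}. \tag{1}
$$

### B. Optimal zones never overlap

**Result 1.** *Let the rates $k_i$ be distinct, let the covariances be positive definite, and let $S$ have no zero row. For every $p\in[0,1]$, maximizers of $I$ exist, and each divides the cavity into finitely many intervals that contain one type each.*

We call the maximal such intervals *bands*. Overlapping types could be rearranged so that only the response to one odorant in one flow direction changes. The determinant in Eq. (1) is strictly convex along such a change, so overlap is never optimal; see Appendix A. Within this model, neither broad tuning nor retronasal smell mixes receptor types.

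### C. Retronasal smell nests the zones

We now adopt the setting optimized in Ref. [3]: type $i$ detects only odorant $i$, the covariances are diagonal, and the signal-to-noise ratio is large. Up to a constant, $I$ becomes

$$
J=\sum_{i=1}^N\big[(1-p)\ln u_i+p\ln v_i\big],\qquad
u_i=\int_0^1 n_ie^{-k_iz}dz,\quad v_i=\int_0^1 n_ie^{k_iz}dz. \tag{2}
$$

We label the types so that $k_1>\dots>k_N$. Reflecting the cavity exchanges $p$ and $1-p$, so we take $0<p\le\frac12$ and write $q=1-2p$. Let $Z_i$ be the region occupied by type $i$. Its *span* $H_i$ is the smallest closed interval containing $Z_i$.

**Result 2.** *The maximizer of $J$ is unique and has the following properties.*

1. *From front to back, the types first appear in the order $1,\dots,N$.*
2. *Each span $H_i$ is exactly filled by consecutive types $i,\dots,i+m_i$. Any two spans are nested or have disjoint interiors.*
3. *There are at most $2N-1$ bands. For $p=\frac12$, they are $1,2,\dots,N,\dots,2,1$.*

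A type can thus only be interrupted by types whose odorants adsorb more weakly; see Appendix B. We call a span that lies in no other span a *nest*. The nests tile the cavity.

### D. A sorted map of many types can be stable or unstable

To describe large repertoires, we fix $0<p<\frac12$ and draw the $N$ rates independently from a density $f$ that is continuous and strictly positive on $[k_-,k_+]$, where $k_->0$. We define

$$
\Pi(k)=\Pi_0+q\int_{k_-}^kk'f(k')\,dk',\qquad z_k=\int_k^{k_+}\frac{f(k')}{\Pi(k')}\,dk'. \tag{3}
$$

The constant $\Pi_0>0$ is fixed uniquely by $z_{k_-}=1$, since this integral decreases from infinity to zero as $\Pi_0$ grows.

Equation (3) describes a macroscopically sorted map, in which a type with rate $k$ occupies a length $1/[N\Pi(k)]$ near $z_k$. In this map, the marginal value of space is proportional to the function $Q$ defined by $Q(z_k)=\Pi(k)$. The value of position $z$ to a type with rate $k$ is proportional to

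$$
\psi_k(z)=\Pi(k)\,g\big(k(z-z_k)\big),\qquad g(x)=(1-p)e^{-x}+pe^{x}.
$$

Equation (3) gives $\int_0^1Q\,dz=1$ and

$$
(\ln Q)'(z_k)=-qk,\qquad (\ln Q)''(z_k)=\frac{q\,\Pi(k)}{f(k)}. \tag{4}
$$

Moreover, $g(0)=1$, $g'(0)=-q$, and $(\ln g)''=(1-q^2)/g^2$. Hence $\ln\psi_k$ is tangent to $\ln Q$ at $z_k$. The ratio of their second derivatives there is the *crowding parameter*

$$
\rho(k)=\frac{4p(1-p)}{1-2p}\,\frac{k^2f(k)}{\Pi(k)}. \tag{5}
$$

We call the sorted map *stable* if, for every $k$, we have $\rho(k)<1$ and $\psi_k(z)<Q(z)$ for all $z\ne z_k$. We call it *unstable* if $\psi_k(z)>Q(z)$ for some $k$ and $z$. Both conditions involve only $f$ and $p$.

### E. Local splitting follows the law of a gravitating gas

Even when the sorted map is stable, the exact optimum does not consist of single zones. Let $N_\mathrm{single}$ count the types that have one band, $N_\mathrm{band}$ all bands, and $N_\mathrm{nest}$ the nests.

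**Result 3.** *If the sorted map is stable, the maximizer of $J$ satisfies $\max_i|H_i|\to0$ and*

$$
\frac{N_\mathrm{single}}N\to\int f\,\sqrt{1-\rho}\;e^{-\rho/2}\,dk, \tag{6}
$$

$$
\frac{N_\mathrm{band}}N\to1+\int f\rho\,dk,\qquad
\frac{N_\mathrm{nest}}N\to1-\int f\rho\,dk, \tag{7}
$$

*in probability as $N\to\infty$.*

The proof in Appendices C and D uses the negative logarithmic slope of the marginal value as a coordinate. In this coordinate, type $i$ behaves like a rod of prescribed length whose center of mass must lie at $qk_i$. The rod length is $\rho$ times the mean distance between neighboring centers. Two rods with nearby centers cannot lie side by side, so one wraps around the other, and the resulting group may collide with further rods. Asymptotically, groups merge under the same criterion as the clusters of a one-dimensional gas of sticky gravitating particles, released from rest and observed at time $\sqrt\rho$.

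Equation (6) shows that arbitrarily small retronasal weights split a positive fraction of the types, which initially grows linearly with $p$. Since $\sqrt{1-\rho}\,e^{-\rho/2}>1-\rho$, the additional bands outnumber the split types. Some types therefore occupy three or more bands.

### F. Moderate retronasal weight folds the map

**Result 4.** *If the sorted map is unstable, there is an $\varepsilon>0$ such that, with probability tending to one, at least $\varepsilon N$ types have spans of length at least $\varepsilon$ in the maximizer of $J$.*

Each type occupies a total length of order $1/N$, so these types have bands in distant parts of the cavity; see Appendix C.

We next give simple criteria for the two regimes. Equation (4) and $\int Q\,dz=1$ imply $e^{-k_+}\le Q\le e^{k_+}$, so $(\ln Q)''\ge qe^{-k_+}/\max f$. Since $g(x)\ge e^{-|x|}$, we also have $(\ln\psi_k)''\le(1-q^2)k_+^2e^{2k_+}$. The sorted map is therefore stable whenever

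$$
\frac{4p(1-p)}{1-2p}<\frac{e^{-3k_+}}{k_+^2\max f}, \tag{8}
$$

which includes all sufficiently small $p$. Conversely, it is unstable if $\rho(k)>1$ for some $k$, because $\psi_k$ then exceeds $Q$ near $z_k$. It is also unstable if $g(k_+)\ge1$, because then $\psi_{k_+}(1)\ge Q(0)>Q(1)$. This last condition reads

$$
p\ge\frac1{1+e^{k_+}} \tag{9}
$$

and does not depend on the shape of $f$. The human estimates in Ref. [3] are $L=10$ cm and a shortest typical decay length of $5$ cm. They give $k_+=2$, so a retronasal weight of 12% suffices to fold the map.

The criteria become sharp for weak adsorption. For uniform $f$, let

$$
\chi=\frac{4p(1-p)\,k_+^2}{(1-2p)(k_+-k_-)} .
$$

The sorted map is stable for $\chi<e^{-3k_+}$ and unstable for $\chi>e^{k_+}$, so the transition approaches $\chi=1$ as $k_+\to0$. If $k_+\to0$ at fixed $p$ and $\chi$, then $\rho\to\chi$ uniformly. Result 3 is thus realized over the whole range $0<\rho<1$. At $\rho=\frac12$, about 55% of the types keep one band and there are 1.5 bands per type.

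## II. DISCUSSION

We showed that, in the linear Gaussian model, information maximization resolves the conflict between the two flow directions by splitting zones while keeping their boundaries sharp. For narrowly tuned receptors at high signal-to-noise ratio, the bands are nested. In large random repertoires, they either split locally according to Eqs. (6) and (7) or fold across macroscopic distances, apart from borderline cases. Overlapping receptor distributions [2] therefore need an explanation outside this model, such as nonlinear responses, other odor statistics, or the genetic constraints proposed in Ref. [3].

Our results have different ranges of validity. Result 1 allows arbitrary tuning, correlations, and noise levels, but needs finitely many distinct decay lengths. Results 2–4 assume one odorant per type and a common retronasal weight, and they take the limit of high signal-to-noise ratio before that of large $N$. We have not determined the band statistics in the unstable regime or in the borderline cases, and we have not shown that stability is lost at a single value of $p$ for every $f$. The local splitting in Result 3 occurs on the scale of individual zones, which development may not resolve. The macroscopic folding in Result 4 is the more accessible prediction for noses and for artificial sensors with reversing flow.

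## Appendix A: Absence of overlap

The maps form a weak-* compact set on which the entries of $A^\mathrm{o}$ and $A^\mathrm{r}$ are continuous, so maximizers exist. Let $n$ be one. By reflection, we may assume $p<1$.

Fix types $j\ne l$ and put $m=n_j+n_l$. Let $\boldsymbol F(z)$ collect the $2N_\mathrm{o}$ functions $e^{\mp k_iz}$, and consider the convex set

$$
K=\Big\{\int_0^1\nu\boldsymbol F\,dz:\ 0\le\nu\le m\Big\}.
$$

Replacing $(n_j,n_l)$ by $(\nu,m-\nu)$ gives a map whose information depends on $\nu$ only through $\int\nu\boldsymbol F\,dz$.

Suppose that $\int n_j\boldsymbol F\,dz$ is an interior point of $K$, and choose $i$ with $S_{ji}\ne0$. We can then change the coordinate belonging to $e^{-k_iz}$ by any small amount $t$ while fixing all others. This leaves $A^\mathrm{r}$ unchanged. It adds $t\boldsymbol w\hat{\boldsymbol e}_i^T$ to $A^\mathrm{o}$, where $\boldsymbol w=\alpha_i(S_{ji}\hat{\boldsymbol e}_j-S_{li}\hat{\boldsymbol e}_l)\ne0$ and hats denote coordinate vectors.

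Put $\boldsymbol y=(\Sigma^\mathrm{c})^{1/2}\hat{\boldsymbol e}_i\neq0$, and let $O$ be an orthogonal matrix with first column $\boldsymbol y/|\boldsymbol y|$. Only the first column of $A^\mathrm{o}(\Sigma^\mathrm{c})^{1/2}O$ depends on $t$, and it has the form $\boldsymbol b_t=\boldsymbol b_0+t|\boldsymbol y|\boldsymbol w$. Hence

$$
\det\big(\Sigma^\xi+A^\mathrm{o}\Sigma^\mathrm{c}A^{\mathrm{o}\,T}\big)=\det(R+\boldsymbol b_t\boldsymbol b_t^T)=(1+\boldsymbol b_t^TR^{-1}\boldsymbol b_t)\det R
$$

for a fixed positive definite matrix $R$. This expression is strictly convex in $t$, so $t=0$ is not a maximum, which is a contradiction.

The point $\int n_j\boldsymbol F\,dz$ thus lies on a supporting hyperplane of $K$. That is, $\nu=n_j$ maximizes $\int\nu h_{jl}\,dz$ for some nontrivial linear combination $h_{jl}$ of the exponentials. Almost everywhere, $n_l=0$ where $h_{jl}>0$, and $n_j=0$ where $h_{jl}<0$.

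Each $h_{jl}$ is analytic and not identically zero, so it has finitely many zeros in $[0,1]$. Remove the zeros of all these functions. On each remaining interval, one member of every pair of types is absent, so only one type is present. This proves Result 1.

## Appendix B: Nesting

A maximizer of $J$ exists by compactness, and strict concavity makes all $u_i,v_i>0$ unique. As in market models [5, 6], we introduce the marginal values

$$
\phi_i(z)=(1-p)\frac{e^{-k_iz}}{u_i}+p\frac{e^{k_iz}}{v_i},\qquad P(z)=\max_i\phi_i(z).
$$

The derivative of $J$ toward any other map is nonpositive, so $n_i=0$ almost everywhere on $\{\phi_i<P\}$.

For $i<j$, the equation $\phi_i''=k_i^2\phi_i$ gives

$$
(\phi_i'\phi_j-\phi_i\phi_j')'=(k_i^2-k_j^2)\phi_i\phi_j>0 .
$$

The ratio $\phi_i/\phi_j$ is thus strictly monotone, or it first strictly decreases and then strictly increases. In particular, it equals one at most twice. The functions $\phi_i$ therefore determine a unique map with finitely many bands. Moreover,

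$$
\text{the pattern } j\dots i\dots j \text{ cannot occur for } i<j. \tag{B1}
$$

Define $s=-P'/P$ and the coordinate $t(z)=\int_0^zP\,dz'$. Each $\ln\phi_i$ is strictly convex, so $s$ is strictly decreasing, with downward jumps allowed at band boundaries. Integrating $\phi_i$ and $-\phi_i'$ over $Z_i$ gives

$$
\int_{Z_i}dt=1,\qquad \int_{Z_i}s\,dt=qk_i. \tag{B2}
$$

Suppose that $j>i$ appears before $i$. By (B1), all of $Z_j$ precedes $Z_i$. Then (B2) gives $qk_j>qk_i$, which is false. This proves property 1.

By (B1), $H_i$ contains no type $j<i$, and it contains all of $Z_j$ if it contains one band of a type $j>i$. Together with property 1, this proves property 2.

Call a band a *return* if its type has appeared before. If a return of type $i$ directly follows a band of type $j$, then $j>i$, and (B1) shows that $H_j$ ends there. A nest is never followed by a return. Any other span is followed either by a return or by the first band of a new type; we call the latter event an *abutment*. Distinct spans have distinct right ends, so

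$$
N_\mathrm{band}=2N-N_\mathrm{nest}-N_\mathrm{abut}\le2N-1. \tag{B3}
$$

For $q=0$, Eq. (B2) prevents any type from lying entirely before another. Hence $H_1\supset\dots\supset H_N$, which completes property 3.

## Appendix C: Macroscopic limit

Define the quantile function $\kappa$ by $\int_{\kappa(\tau)}^{k_+}f\,dk=\tau$. In this appendix, we consider deterministic lists of distinct rates in $[k_-,k_+]$ with

$$
\max_i|k_i-\kappa(i/N)|\to0. \tag{C1}
$$

Sorted random samples have this property almost surely.

Put $Q_N=P/N$. Equation (B2) gives $\int Q_N\,dz=1$, and we have $|(\ln Q_N)'|\le k_+$. The functions $Q_N$ are thus uniformly Lipschitz and lie between $e^{-k_+}$ and $e^{k_+}$. In particular, $|Z_i|\le e^{k_+}/N$.

**Stable case.** Write

$$
x_i=N\Pi(k_i)e^{k_iz_{k_i}}u_i,\qquad y_i=N\Pi(k_i)e^{-k_iz_{k_i}}v_i .
$$

With $\theta=k_i(z-z_{k_i})$, we then have

$$
\frac{\phi_i(z)}N=\Pi(k_i)\Big[(1-p)\frac{e^{-\theta}}{x_i}+p\frac{e^{\theta}}{y_i}\Big]. \tag{C2}
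$$

Integrating $\psi_{k_i}\le Q$ over $Z_i$ and evaluating $\phi_i\le P$ at $z_{k_i}$ gives

$$
(1-p)x_i+py_i\le X_i:=N\int_{Z_i}Q\,dz,\qquad
\frac{1-p}{x_i}+\frac p{y_i}\le Y_i:=\frac{Q_N(z_{k_i})}{Q(z_{k_i})}.
$$

Adding these inequalities yields

$$
(1-p)\frac{(x_i-1)^2}{x_i}+p\frac{(y_i-1)^2}{y_i}\le X_i+Y_i-2. \tag{C3}
$$

The average of $X_i$ over the types is one. By (C1) and equicontinuity, the average of $Y_i$ is

$$
\int\frac{f(k)Q_N(z_k)}{\Pi(k)}\,dk+o(1)=\int_0^1Q_N\,dz+o(1)=1+o(1).
$$

Thus $x_i,y_i=1+o(1)$ for all but $o(N)$ types. These types have $Y_i\ge1-o(1)$, and their positions $z_{k_i}$ become dense. Every uniform subsequential limit of $Q_N$ is therefore at least $Q$. Both have integral one, so $Q_N\to Q$ uniformly.

It follows that $Y_i\to1$ and $X_i=\int_{Z_i}(Q/Q_N)\,dt\to1$, uniformly in $i$. Equation (C3) now gives $x_i,y_i\to1$ uniformly in $i$. By (C2), $\phi_i/N-\psi_{k_i}$ and its derivative tend to zero uniformly.

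On $Z_i$, we have $\phi_i=P$ and hence $Q-\psi_{k_i}=o(1)$. By stability and compactness, $Q(z)-\psi_k(z)$ has a positive lower bound on $\{|z-z_k|\ge\eta\}$ for each $\eta>0$. Consequently,

$$
\max_i\sup_{z\in H_i}|z-z_{k_i}|\to0,\qquad \max_im_i=o(N). \tag{C4}
$$

**Unstable case.** We claim that, for some $\varepsilon>0$, every list with $N\ge1/\varepsilon$ and $\max_i|k_i-\kappa(i/N)|\le\varepsilon$ has at least $\varepsilon N$ spans of length at least $\varepsilon$. This implies Result 4.

Otherwise, there is a sequence satisfying (C1) in which all but $o(N)$ spans have length below some $\varepsilon_N\to0$. Call the corresponding types short. Pass to a subsequence with $Q_N\to\tilde Q$ uniformly, and put $\tau(z)=\int_0^z\tilde Q\,dz'$.

Let $h_i$ be the left end of $H_i$. Only types $j<i$ occur before $h_i$, and every short type $j<i$ ends before $h_i+\varepsilon_N$. Equation (B2) thus gives $\tau(h_i)=i/N+o(1)$ uniformly.

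For a short type, $u_i=(1+o(1))|Z_i|e^{-k_ih_i}$ and $v_i=(1+o(1))|Z_i|e^{k_ih_i}$. Since $\phi_i(h_i)=P(h_i)$, this implies

$$
\phi_i(z)=(1+o(1))\,P(h_i)\,g\big(k_i(z-h_i)\big).
$$

The points $h_i$ of the short types become dense. The inequality $\phi_i\le P$ therefore gives

$$
\tilde Q(y)\,g\big(\kappa(\tau(y))(z-y)\big)\le\tilde Q(z)\qquad\text{for all }y,z\in[0,1]. \tag{C5}
$$

Equality holds at $z=y$, so the Lipschitz function $\tilde Q$ satisfies $\tilde Q'=-q\kappa(\tau)\tilde Q$ almost everywhere. Using $\tau$ as the coordinate, we find $d\tilde Q/d\tau=-q\kappa(\tau)$ and $dz/d\tau=1/\tilde Q$, with $z$ running from $0$ to $1$. Substituting $k=\kappa(\tau)$ turns these relations into Eq. (3). Hence $\tilde Q=Q$, and (C5) states that $\psi_k\le Q$ for all $k$. This contradicts instability.

## Appendix D: Band statistics

We assume stability throughout. Error terms are uniform in $i$.

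**Comparison of neighboring blocks.** Put

$$
\delta_i=\frac{(1-q^2)k_i^2}{N\Pi(k_i)}
$$

and consider points within a distance $o(1)$ of $z_{k_i}$. By Appendix C, any type $j$ whose span contains such a point has $k_j=k_i+o(1)$. At these points, we also have

$$
s_j:=-\phi_j'/\phi_j=qk_i+o(1),\qquad P=N\Pi(k_i)(1+o(1)).
$$

Since $s_j'=-(k_j^2-s_j^2)$, it follows that

$$
\frac{ds_j}{dt}=-\delta_i(1+o(1)). \tag{D1}
$$

In particular, $s$ falls at this rate inside bands, in addition to its downward jumps between bands.

These jumps are negligible inside a span $H_l$. Indeed, the first and last bands of $H_l$ belong to type $l$, so the total fall of $s$ across $H_l$ equals that of $s_l$. By (B2) and (D1), this is $\delta_i(m_l+1)(1+o(1))$, which the continuous part already accounts for. Thus

$$
s=\mathrm{const}-\delta_it+o\big(\delta_i(m_l+1)\big)\qquad\text{on }H_l. \tag{D2}
$$

For $a,b\ge1$, consider the left block of types $i-a+1,\dots,i$ and the right block $i+1,\dots,i+b$. Define

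$$
\Delta_i(a,b)=\frac{2q}{(a+b)\delta_i}\Big[\frac1a\sum_{j=i-a+1}^ik_j-\frac1b\sum_{j=i+1}^{i+b}k_j\Big].
$$

By (B2), the blocks have $t$-lengths $a$ and $b$, and $q$ times the bracket is the difference between their $t$-averages of $s$. We obtain three implications.

**(i)** For fixed $a,b$, if the left block lies entirely before the right block, then $\Delta_i(a,b)\ge1-o(1)$. Their mean $t$-positions differ by at least $(a+b)/2$, and $s$ falls at least at the rate (D1).

**(ii)** If the two blocks together fill a span, then $\Delta_i(a,b)\le1+o(1)$, uniformly in $a,b$. Complementary subsets of an interval of length $a+b$ have means that differ by at most $(a+b)/2$, and (D2) applies.

**(iii)** For fixed $M$, if the left and right blocks fill adjacent intervals, in this order, inside a span of at most $M$ types, then $\Delta_i(a,b)=1+o(1)$. Their means differ by exactly $(a+b)/2$, and (D2) applies.

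**Random spacings.** Let $\Gamma_j$, $j\in\mathbb Z$, be a random walk with $\Gamma_0=0$ and independent standard exponential increments. For each $N$, the sorted rates can be realized as $k_j=\kappa(\Gamma_j/\Gamma_{N+1})$. We prove almost sure convergence in this realization, which implies convergence in probability.

The law of large numbers gives (C1). Together with the mean value theorem, it also gives

$$
k_j-k_l=(1+o(1))\frac{\Gamma_l-\Gamma_j}{Nf(k_i)}
$$

for $j<l$ within $o(N)$ of $i$. Averaging these positive differences and using $\rho(k_i)=N\delta_if(k_i)/q$, we find

$$
\Delta_i(a,b)=(1+o(1))\frac{D_i(a,b)}{\rho(k_i)},\qquad
D_i(a,b)=\frac2{a+b}\Big[\frac1b\sum_{j=i+1}^{i+b}\Gamma_j-\frac1a\sum_{j=i-a+1}^i\Gamma_j\Big], \tag{D3}
$$

uniformly for $a+b=o(N)$. By (C4), this covers all blocks in (i)–(iii).

Put $V_i=\inf_{b\ge1}D_i(1,b)$ and $W_i=\inf_{a,b\ge1}D_i(a,b)$. We use two theorems of Vysotsky. For $0\le r\le1$,

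$$
\mathbb P(V_0\ge r)=\sqrt{1-r}\,e^{-r/2},\qquad \mathbb P(W_0\ge r)=1-r. \tag{D4}
$$

The first is the main theorem of Ref. [11], because $V_0=\inf_b\frac{2}{b(b+1)}\sum_{j=1}^b\Gamma_j$. The second is Lemma 2 of Ref. [12], where $\sqrt{W_0}$ is the time at which two neighboring particles of the gas merge. Both distributions are continuous. We write $V_i^M$ and $W_i^M$ for the infima restricted to $a,b\le M$. They decrease to $V_i$ and $W_i$ as $M\to\infty$.

All these sequences are stationary functions of independent variables and hence ergodic. To count indices at which such a sequence exceeds a threshold near $\rho(k_i)$, we divide the range of $i/N$ into finitely many intervals on which $\rho(\kappa(i/N))$ varies by less than $\varepsilon$. We then apply the ergodic theorem on each interval.

**Single bands.** If type $i$ has one band, all later types lie behind it, and (i) applies with $a=1$. If it has several bands, (ii) applies with $a=1$ and $b=m_i$. For fixed $\varepsilon$ and $M$, large $N$, and $M<i<N-M$, we thus have

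$$
V_i>\rho(k_i)+\varepsilon\ \Longrightarrow\ \text{type $i$ has one band}\ \Longrightarrow\ V_i^M>\rho(k_i)-\varepsilon .
$$

Every limit point of $N_\mathrm{single}/N$ therefore lies between

$$
\int f\,\mathbb P(V_0>\rho+2\varepsilon)\,dk\qquad\text{and}\qquad\int f\,\mathbb P(V_0^M>\rho-2\varepsilon)\,dk .
$$

Letting $M\to\infty$ and then $\varepsilon\to0$ proves Eq. (6).

**Nests.** If types $i$ and $i+1$ lie in different nests, (i) applies to all fixed $a,b$. If they lie in the same nest, (ii) applies to that nest. Hence

$$
W_i>\rho(k_i)+\varepsilon\ \Longrightarrow\ \text{$i$ and $i+1$ lie in different nests}\ \Longrightarrow\ W_i^M>\rho(k_i)-\varepsilon .
$$

The same limits and (D4) give $N_\mathrm{nest}/N\to\int f(1-\rho)\,dk$.

**All bands.** By (B3), it remains to show that $N_\mathrm{abut}=o(N)$. At an abutment, a span filled by types $j,\dots,i$ is directly followed by $H_{i+1}$. Both lie in the same nest, and different abutments have different indices $i$.

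If this nest has at most $M$ types, (iii) gives $D_i(a,b)=\rho(k_i)+o(1)$ for some $a,b\le M$. Each $D_0(a,b)$ has a continuous distribution, so this occurs for only $o(N)$ indices.

If the nest has more than $M$ types, choose $r$ with $\max\rho<r<1$. For large $N$, (ii) gives $D_i(a,b)\le r$ for some $a+b>M$. Consequently,

$$
\limsup_{N\to\infty}\frac{N_\mathrm{abut}}N\le\mathbb P\Big(\inf_{a+b>M}D_0(a,b)\le r\Big).
$$

The strong law of large numbers gives $D_0(a,b)\to1$ almost surely as $a+b\to\infty$. The right-hand side thus vanishes as $M\to\infty$. This proves Eq. (7) and completes the proof of Result 3.
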